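# Morphological Chains on SE(d) Approximate a Regular Scale Space if and only if It Solves a Parabolic PDE

Claude

*Autonomous unpublished manuscript*

## Abstract

A PDE-based group equivariant CNN processes lifted images by convection, diffusion, dilation and erosion, and mixes its channels linearly. We study what remains when diffusion and channel mixing are both removed: a single chain of shifts, dilations and erosions on the roto-translation group $SE(d)$, $d\ge2$, with Riemannian kernels and one fixed exponent $\alpha\in(1/2,1]$.

We prove that such chains approximate the solution operator of every rotation-invariant degenerate parabolic equation $\partial_tu=F(Du,D^2u)$ on $\mathbb R^d$ with $F$ continuous and $F(0,0)=0$. Mild singularities at $Du=0$ are allowed, so both Gaussian smoothing and mean curvature flow are included.

Conversely, every regular scale space that chains can approximate solves such an equation. Here a regular scale space is a monotone, roto-translation equivariant semigroup that fixes zero, commutes with adding constants and has a continuous generator on smooth functions. In particular, fractional diffusion cannot be approximated.

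If the exponent may vary between layers, chains also reproduce ordinary left-invariant diffusion of arbitrary bounded uniformly continuous feature maps on $SE(d)$. All results concern the continuous model and place no bound on depth.

## 1 Introduction

In this article we determine which regular scale spaces can be assembled from the morphological layers of a PDE-G-CNN, the architecture of Smets, Portegies, Bekkers and Duits [1]. Their experiments contain two observations that call for theory. Adding diffusion brought no benefit, and deeper networks needed fewer channels. We take both to the extreme and allow no diffusion and only one channel.

Such a network copies an image to every orientation, applies a sequence of shifts, dilations and erosions, and maximizes over the orientations. It never adds two image values, and every layer solves a first order equation. Nevertheless we obtain the following for each $d\ge2$.

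1. For each fixed $\alpha\in(1/2,1]$, these networks approximate the flow of every admissible equation $\partial_tu=F(Du,D^2u)$ (Theorem 5.8). Admissible means rotation-invariant, degenerate parabolic, stationary on constants, and continuous apart from a mild singularity at $Du=0$.
2. Among regular scale spaces they approximate nothing else (Theorem 4.4). Of the diffusions $e^{-t(-\Delta)^a}$, $0<a\le1$, only the Gaussian one is reached.
3. With a fixed exponent, Gaussian smoothing is lost if the lifting is omitted. It is also lost for hard pooling, $\alpha=1/2$ (Proposition 4.5).
4. If $\alpha$ may vary in an interval, any non-fractional diffusion sub-layer on $SE(d)$ can be replaced by a chain, to any accuracy (Theorem 7.1).

The main idea is that the orientation axis can do the work of the missing channels. Because $SE(d)$ is not commutative, commutators of layers produce arbitrary Hamiltonians away from zero spatial gradient. The left-invariant gradient of a lifted image records the angle between the current orientation and the image gradient. A suitable Hamiltonian can therefore run a different test of the Hessian at each such angle, and the maximum over orientations collects the results.

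The converse rests on a rigidity property. A chain that nearly preserves one peak and one pit stays close to a pure shift at every intermediate layer. This forces a local maximum principle, whatever the depth.

### 1.1 Structure of the Article

Section 2 gives context, and Section 3 collects the facts we need about Hamilton–Jacobi equations on $SE(d)$. Section 4 defines the networks and states the classification. Section 5 constructs the PDE solver, and Section 6 proves the converse. Section 7 treats diffusion of feature maps, and Section 8 concludes. Two longer proofs are placed in the appendix.

## 2 Context

### 2.1 Scale Spaces and Their Axioms

Alvarez, Guichard, Lions and Morel [2] showed that monotone, invariant, regular and *local* image evolutions solve degenerate parabolic PDEs. Without locality one also obtains fractional diffusions [3]. In our classification locality is not assumed: it is equivalent to being approximable by morphological layers. It appears as a nonlinear form of the classical principle that smoothing must not enhance local extrema [4].

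### 2.2 Related Work

**PDE-based networks.** Bellaard et al. [5] derive candidate layer equations from axioms, obtaining one family for each semifield. Linear and morphological scale spaces belong to non-isomorphic semifields and are related by the Cramér transform [6]. We prove a different relation: after lifting, the morphological family generates Gaussian smoothing by composition.

**Morphological representations.** The theorems of Matheron and Maragos [7, 8] write monotone translation-equivariant operators as suprema of erosions. They use arbitrarily many parallel branches with arbitrary structuring functions, whereas we have one branch and Riemannian kernels. The role of depth in morphological networks is raised in [9]. Limitations of networks without linear layers are studied in [10].

**Deterministic games.** Inf-sup schemes for curvature flow go back to Catté, Dibos and Koepfler [11]. Kohn and Serfaty [12] represent general parabolic equations by games in which one player proposes a gradient and a Hessian and the other tests the proposal. This is the closest earlier result, and we borrow its idea in Section 5.3. Their second player's payoff depends on the first player's proposal. A chain has no variable in which to pass that proposal on, and our construction removes the need for one.

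**Switching Hamiltonians.** Generating Hamiltonian diffeomorphisms by Poisson brackets is an established technique; see Berger and Turaev [13]. We adapt it to irreversible viscosity semigroups. Lions and Souganidis found that rapid sign changes of an irregular Hamiltonian can create a drift, which can be computed with Hopf's formula [14]. Section 7 uses a computation of that kind.

## 3 Equivariance: The Group SE(d) & Its Hamilton–Jacobi Equations

Throughout, $d\ge2$ and $G=SE(d)$. An element $g=(x,R)$ acts on $\mathbb R^d$ by $g\cdot z=x+Rz$. For $d=2$ the group is the space $\mathbb M_2$ of positions and orientations.

We identify $V=(v,\Omega)\in\mathfrak g=\mathbb R^d\oplus\mathfrak{so}(d)$ with a left-invariant vector field. We fix the Euclidean norm on $\mathfrak g$, an orthonormal basis $(A_i)$, and the resulting left-invariant distance $d_0$.

The left-invariant gradient $\nabla U(g)\in\mathfrak g^*$ is given by $\langle\nabla U,V\rangle=VU$. Covectors are written $\xi=(p,m)$, with spatial part $p$ and angular part $m$. Derivatives on $\mathbb R^d$ are written $D$. The norm $\|\cdot\|$ of a function is its supremum norm, and $BUC$ stands for bounded and uniformly continuous.

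We consider viscosity solutions [15] of

$$\partial_tU=H(\nabla U).\tag{1}$$

**Lemma 3.1 (Comparison).** *Let $H$ be continuous and let $\mathcal O\subset[0,t_1]\times G$ be bounded and relatively open. Let $U$ and $-W$ be bounded and upper semicontinuous on $\overline{\mathcal O}$. Suppose that $U$ is a subsolution and $W$ a supersolution of (1) in $\mathcal O\cap\{0<t<t_1\}$, and that $U\le W$ at $t=0$.*

*(a) If $U\le W$ on $\overline{\mathcal O}\setminus\mathcal O$, then $U\le W$ in $\mathcal O\cap\{t<t_1\}$.*

*(b) If $H$ is $\Lambda$-Lipschitz and $\mathcal O=[0,t_1]\times B(g_0,r)$, then $U\le W$ wherever $t<t_1$ and $d_0(g_0,g)+\Lambda t<r$.*

*Proof.* (a) Let $\omega\ge0$ be smooth and vanish only at $e$. If the claim fails, maximize

$$U(t,g)-W(t',g')-\frac{\eta}{t_1-t}-n|t-t'|^2-n\,\omega(gg'^{-1})$$

over $\overline{\mathcal O}\times\overline{\mathcal O}$. For small $\eta>0$ and large $n$, both maximizing points lie in $\mathcal O\cap\{0<t<t_1\}$. The function $\omega(gg'^{-1})$ is unchanged when $g$ and $g'$ are multiplied on the right by the same element. So its left-invariant gradients in $g$ and $g'$ are opposite, and the two viscosity inequalities evaluate $H$ at the same covector. Subtracting them gives $\eta\le0$, a contradiction.

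(b) Take a smooth $\varrho$ within $\delta$ of $d_0(g_0,\cdot)$ with $|\nabla\varrho|\le1+\delta$. Take a smooth nondecreasing $\zeta$ that vanishes below $r-2\delta$ and is large above $r-\delta$. Apply (a) to the supersolution $W+\zeta(\varrho+(1+\delta)\Lambda t)$ and let $\delta\to0$. ∎

For Lipschitz $H$, part (b) and Perron's method give a solution semigroup $e^{tH}$ on $C_b(G)$. It is monotone, it commutes with left translations and with adding constants, and its propagation speed is at most $\Lambda$.

## 4 Architecture

### 4.1 Chains, Lifting & Projecting

Fix $\alpha\in(1/2,1]$ and put $q=2\alpha$, $\beta=q/(q-1)$ and $\nu_\alpha=(q-1)q^{-\beta}$. As in [1], a left-invariant Riemannian metric $\mathcal G$ defines the kernel $k_t=\nu_\alpha t^{1-\beta}d_{\mathcal G}(e,\cdot)^\beta$.

**Definition 4.1 (Chains and networks).** A *layer* maps $U$ to one of the functions

$$g\mapsto U(g\exp tV),\qquad g\mapsto\sup_h\big[U(h)-k_t(h^{-1}g)\big],\qquad g\mapsto\inf_h\big[U(h)+k_t(h^{-1}g)\big].$$

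These are convection, dilation and erosion. A *chain* is a finite composition of layers, each with its own $t$ and $V$ or $\mathcal G$.

A *network* is an operator $\mathcal N=\Pi\,T\,\iota$, where $T$ is a chain and

$$\iota u(x,R)=u(x),\qquad \Pi U(x)=\max_RU(x,R).$$

An operator $S$ on $BUC(\mathbb R^d)$ is *realizable* if there are networks $\mathcal N_n$ with $\|\mathcal N_nu-Su\|\to0$ for every $u\in BUC(\mathbb R^d)$.

Chains and networks are monotone and equivariant, fix constants, and commute with adding constants. Hence they are nonexpansive in $\|\cdot\|$. By the Hopf–Lax formula, the layers are the viscosity flows of (1) for $H=\langle\xi,V\rangle$ and $H=\pm|\xi|_{\mathcal G}^{q}$, where $|\cdot|_{\mathcal G}$ is the dual norm.

### 4.2 The Classification

**Definition 4.2 (Regular scale space).** A *scale space* is a semigroup $(S_t)_{t\ge0}$ of monotone operators on $BUC(\mathbb R^d)$ that fix $0$ and commute with $G$ and with adding constants. It is *regular* if $\mathcal A\varphi=\lim_{t\downarrow0}(S_t\varphi-\varphi)/t$ exists in $\|\cdot\|$ for all $\varphi\in C_b^\infty$, and $\mathcal A:C_b^\infty\to C_b$ is continuous.

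**Definition 4.3 (Admissible equation).** A continuous function $F$ on $(\mathbb R^d\setminus0)\times\mathrm{Sym}(d)$ is *admissible* if

- it is nondecreasing in the matrix variable,
- $F(Qp,QXQ^T)=F(p,X)$ for all $Q\in SO(d)$,
- it is bounded on bounded sets, and $F(p,X)\to0$ as $(p,X)\to(0,0)$.

Viscosity solutions of

$$\partial_tu=F(Du,D^2u)\tag{2}$$

are defined with the semicontinuous envelopes $F^*$ and $F_*$ at $p=0$. We use the following comparison theorem [16, Thm. 2.1]. For admissible $F$, a bounded subsolution stays below a bounded supersolution if both have the same uniformly continuous initial datum.

**Theorem 4.4 (Classification).** *Let $d\ge2$ and $\alpha\in(1/2,1]$. For a regular scale space the following are equivalent.*

1. *Every $S_t$ is realizable.*
2. *If $\varphi,\psi\in C_b^\infty$ and $\varphi-\psi$ has a local maximum at $x$, then $\mathcal A\varphi(x)\le\mathcal A\psi(x)$.*
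3. *$(S_t)$ is the solution semigroup of (2) for an admissible $F$ that extends continuously to $p=0$.*

The proof occupies Sections 5 and 6.

### 4.3 The Need for Lifting and for Soft Pooling

**Proposition 4.5.** *For $t>0$, the operator $e^{t\Delta}$ is not a limit of chains formed on the group $\mathbb R^d$ with a fixed $\alpha\in(1/2,1]$. Nor is it realizable on $SE(d)$ with the flat kernels that belong to $\alpha=1/2$.*

*Proof.* On $\mathbb R^d$, all dilations and erosions commute with translations and with the scaling $u\mapsto u_\lambda:=\lambda^\beta u(\cdot/\lambda)$. So every limit $S$ of chains satisfies $\sup Su_\lambda=\lambda^\beta\sup Su$. For $S=e^{t\Delta}$ and $u=\cos x_1$ this would say $e^{-t/\lambda^2}=e^{-t}$ for all $\lambda>0$.

Networks with flat kernels commute with all continuous increasing changes of grey value. So do their limits, while $e^{t\Delta}$ does not. ∎

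## 5 PDE Solver

### 5.1 First Order Equations

Let $\mathcal B_M$ be the set of smooth functions on $G$ whose left-invariant derivatives of order at most two are bounded by $M$.

**Definition 5.1 (Attainable Hamiltonian).** A continuous $H:\mathfrak g^*\to\mathbb R$ is *attainable* if the following holds for all $M,\eta>0$. For every sufficiently small $h>0$ and either sign, there is a chain $T$ with

$$\|T\varphi-\varphi\mp hH(\nabla\varphi)\|\le\eta h\qquad\text{for all }\varphi\in\mathcal B_M.$$

We write $\mathcal H$ for the set of attainable Hamiltonians.

The Poisson bracket on $\mathfrak g^*$ is $\{H,J\}(\xi)=\langle\xi,[dH(\xi),dJ(\xi)]\rangle$.

**Lemma 5.2 (Brackets).** *The set $\mathcal H$ is a linear space that is closed under locally uniform limits. It contains all linear functions, and $\Theta^\alpha$ for every nonnegative quadratic form $\Theta$. If $H,J\in\mathcal H$ are $C^1$, then $\{H,J\}\in\mathcal H$.*

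**Proposition 5.3 (Attainable Hamiltonians on SE(d)).** *Every continuous $H$ with $H(0,m)=0$ for all $m$ is attainable.*

The proofs are in Appendices A.1 and A.2. Attainability concerns smooth data only, but monotonicity carries it past the formation of shocks.

**Lemma 5.4 (Flows).** *Let $\Phi$ be a finite composition of flows $e^{tH}$ of Lipschitz attainable Hamiltonians. Then chains approximate $\Phi$ in $\|\cdot\|$, uniformly on any bounded, uniformly equicontinuous family of functions on $G$.*

*Proof.* First let $\Phi=e^{tH}$. Choose $h_n=t/k_n\to0$ with $k_n\in\mathbb N$, and chains $T_n$ as in Definition 5.1 with $M=n$ and $\eta=1/n$. Let $U_n\to U$ boundedly and locally uniformly.

The scheme $j\mapsto T_n^jU_n$ is monotone, stable and consistent. By the argument of Barles and Souganidis [17], its upper and lower half-relaxed limits are a subsolution and a supersolution of (1).

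To check the initial value, take a smooth $\varphi>U$ that equals a constant above $\sup_n\|U_n\|$ outside a compact set. For large $n$ we have $T_n^jU_n\le T_n^j\varphi\le\varphi+C_\varphi jh_n$. The lower bound is similar, so both limits start from $U$. By Lemma 3.1(b), $T_n^{k_n}U_n\to\Phi U$ boundedly and locally uniformly.

This mode of convergence is preserved by composition, so it holds for general $\Phi$. Suppose the convergence were not uniform on the given family. Translate the points of discrepancy to $e$ and extract a locally uniformly convergent subsequence $U_n\to U$. Then $\Phi U_n(e)\to\Phi U(e)$ by finite propagation speed, which gives a contradiction. ∎

We will use Hamiltonians that differ from one small ball of $\mathfrak g^*$ to the next. The following lemma lets us treat these balls separately. Note that

$$\nabla\iota\varphi(x,R)=(R^TD\varphi(x),0).$$

**Lemma 5.5 (Localization).** *For all $M,\Lambda\ge1$ there is a $K\ge1$ such that the following holds for small $\varepsilon$. Let $\|D\varphi\|,\|D^2\varphi\|\le M$ and $g\in G$. For $0\le j\le d$, let $H_j$ and $H_j'$ be $\Lambda$-Lipschitz, with $H_j\le H_j'$ on the closed ball of radius $K\varepsilon$ around $\nabla\iota\varphi(g)$. Then*

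$$e^{\varepsilon H_0}\cdots e^{\varepsilon H_d}\iota\varphi(g)\le e^{\varepsilon H'_0}\cdots e^{\varepsilon H'_d}\iota\varphi(g).$$

*Proof.* By equivariance we take $g=e$. Put $\xi_0=\nabla\iota\varphi(e)$ and $r=(d+2)\Lambda\varepsilon$. Let $U(t,\cdot)$, $0\le t\le(d+1)\varepsilon$, be the unprimed evolution.

The function $U(t,\exp(sV)\,\cdot)$ solves the same equations as $U$. Let $h\in B(e,r)$. By finite speed, $U(t,\exp(sV)h)-U(t,h)$ lies between the extreme values of $\varphi(\exp(sV)\cdot x)-\varphi(x)$ over $|x|\le2r$. Hence

$$\big|U(t,\exp(sV)h)-U(t,h)-s\langle\xi_0,V\rangle\big|\le CMr|s||V|+O(s^2).$$

Now $\exp(sV)h=h\exp(s\,\mathrm{Ad}_{h^{-1}}V)$ and $\mathrm{Ad}_{h^{-1}}=I+O(r)$. So a test function touching $U$ at $(t,h)$ has its gradient within $K\varepsilon$ of $\xi_0$, where $K$ depends only on $d$, $M$ and $\Lambda$. Therefore $U$ is a subsolution of the primed equations over $B(e,r)$. Apply Lemma 3.1(b) on each of the $d+1$ time intervals. ∎

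### 5.2 Probing the Hessian

Exponential curves in $G$ project to curved paths in $\mathbb R^d$. Their curvature can encode any symmetric matrix.

**Lemma 5.6 (Probes).** *Let $p\ne0$ and $\Gamma\in\mathrm{Sym}(d)$. There are $V_j=(v_j,\Omega_j)\in\mathfrak g$, with $v_1,\dots,v_d$ a basis, such that*

$$\gamma(s)=\exp(s_1V_1)\cdots\exp(s_dV_d)\cdot0,\qquad y=\sum_js_jv_j$$

*satisfy*

$$\gamma(s)=y+O(|s|^2),\qquad p\cdot\gamma(s)=p\cdot y-\tfrac12\Gamma y\cdot y+O(|s|^3).$$

*For fixed $\Gamma$ and $p=re_1$, the $v_j$ can be taken independent of $r$ and the $\Omega_j$ proportional to $1/r$.*

*Proof.* Choose a nonzero $v_1\perp\Gamma p$. Let $v_2,\dots,v_d$ be a basis of a hyperplane that contains neither $v_1$ nor $p$.

Put $w_1=-\Gamma v_1$, which is orthogonal to $p$. For $i\ge2$, define $w_i$ by $w_i\cdot p=0$ and $w_i\cdot v_j=-\Gamma v_i\cdot v_j$ for $j\ge2$. Set

$$\Omega_i=(pw_i^T-w_ip^T)/|p|^2.$$

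Then $p\cdot\Omega_iv_j=-\Gamma v_i\cdot v_j$ whenever $i\le j$. The claim follows from

$$\gamma(s)=y+\tfrac12\sum_is_i^2\Omega_iv_i+\sum_{i<j}s_is_j\Omega_iv_j+O(|s|^3).\qquad∎$$

We call $\pi=(p,\Gamma,V_1,\dots,V_d)$ a *probe*. Rotating all its data by $Q\in SO(d)$ gives a probe for $(Qp,Q\Gamma Q^T)$ with the same constants. Put $\xi_\pi=(p,0)$ and

$$H_j^\pi(\xi)=-|\langle\xi-\xi_\pi,V_j\rangle|.$$

The flow of this Hamiltonian is

$$e^{\varepsilon H_j^\pi}U(g)=\min_{|s|\le\varepsilon}\big[U(g\exp sV_j)-s\,p\cdot v_j\big].$$

At $g=(x,R)$ write $P=R^TD\varphi(x)$ and $X=R^TD^2\varphi(x)R$, and define

$$E_\pi(g)=e^{\varepsilon H_1^\pi}\cdots e^{\varepsilon H_d^\pi}\iota\varphi(g)-\varphi(x)\le0.$$

If $\varphi\in C_b^3$ and $|P-p|=O(\varepsilon)$, then Lemma 5.6 gives

$$E_\pi(g)=\min_{s\in[-\varepsilon,\varepsilon]^d}\Big[(P-p)\cdot y+\tfrac12(X-\Gamma)y\cdot y\Big]+O(\varepsilon^3).\tag{3}$$

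So a probe lowers the value by order $\varepsilon^2$ unless $X\ge\Gamma$ holds approximately.

### 5.3 One Time Step

We now run many probes at once in a single channel, and add a reward $\tau F(p,\Gamma)$ to each.

**Proposition 5.7 (Consistency).** *Let $F$ be admissible and vanish for small $|p|$. For all $M\ge1$ and $\eta>0$ there are arbitrarily small $\tau>0$ and networks $\mathcal N$ with*

$$\|\mathcal N\varphi-\varphi-\tau F(D\varphi,D^2\varphi)\|\le\eta\tau\qquad\text{whenever }\|\varphi\|_{C^3}\le M.$$

*Proof.* It suffices to obtain a fixed multiple of $\eta\tau$. After mollifying with a radial kernel, we may assume that $F$ is smooth and vanishes for $|p|\le\rho$, where $0<\rho<1$.

*Constants.* On the set where $|p|$ and the operator norm of $X$ are at most $M+2$, let $|F|\le\bar F$ with $\bar F\ge1$. Choose $\delta\in(0,1)$ so that $F$ changes there by at most $\eta$ when each argument moves by at most $\delta$.

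Choose a finite set $\mathcal S$ of symmetric matrices of norm at most $M+1$ such that every $X$ of norm at most $M$ has a $\Gamma\in\mathcal S$ with $X-\delta I\le\Gamma\le X$.

Consider the probes for $(re_1,\Gamma)$ with $r\in[\rho/2,M+1]$ and $\Gamma\in\mathcal S$. There are constants $c_0\le1\le C_0$ such that, for each of them, the set $\{y:s\in[-\varepsilon,\varepsilon]^d\}$ lies between the closed balls of radii $c_0\varepsilon$ and $C_0\varepsilon$. Let $\Lambda\ge1$ bound all the numbers $7|V_j|$, and take $K$ from Lemma 5.5. Put

$$\theta=\frac{\delta c_0^2}{8\bar F},\qquad\tau=\theta\varepsilon^2,\qquad\sigma=\min\Big(1,\frac{\theta\eta}{C_0}\Big).$$

Fix an integer $N>12K/\sigma$. Only $\tau$ depends on $\varepsilon$, which we take small from now on.

*Placing the probes.* Choose rotations $Q_{a,\Gamma}$, for $a\in\mathbb Z/N$ and $\Gamma\in\mathcal S$, such that the vectors $Q_{a,\Gamma}e_1$ are distinct. For each $r_k=k\sigma\varepsilon\in[\rho/2,M+1]$ and each $\Gamma\in\mathcal S$, take the probe for $(r_ke_1,\Gamma)$ and rotate it by $Q_{k\bmod N,\Gamma}$. Write $p_\pi,\Gamma_\pi$ for the data of the resulting probe $\pi$, and put $F_\pi=F(p_\pi,\Gamma_\pi)$.

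Two probes with the same direction have radii at least $N\sigma\varepsilon$ apart. Probes with different directions are separated by a constant. So the points $\xi_\pi$ are more than $12K\varepsilon$ apart.

*The Hamiltonians.* Let $\chi$ equal $1$ on $[0,5]$ and $0$ on $[6,\infty)$, and be linear in between. Define

$$b(p,m)=F\big(\min(|p|,M+2)\,e_1,\,-MI\big),$$

$$f(\xi)=\max\Big\{b(\xi),\ \max_\pi\Big[F_\pi-2\bar F\Big(\frac{|\xi-\xi_\pi|}{K\varepsilon}-2\Big)_+\Big]\Big\},$$

$$H_0=\theta\varepsilon f,\qquad H_j(\xi)=\sum_\pi\chi\Big(\frac{|\xi-\xi_\pi|}{K\varepsilon}\Big)H_j^\pi(\xi)\quad(1\le j\le d).$$

The summands of $H_j$ have disjoint supports and are $7|V_j|$-Lipschitz. The Lipschitz constant of $H_0$ is at most $\max(\theta\varepsilon\operatorname{Lip}b,\,2\bar F\theta/K)\le1$. So all these Hamiltonians are $\Lambda$-Lipschitz. They vanish at $p=0$, so they are attainable by Proposition 5.3. Moreover $f\le\bar F$, and $f=b$ outside the balls $B(\xi_\pi,3K\varepsilon)$.

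Put $\Phi=e^{\varepsilon H_0}\cdots e^{\varepsilon H_d}$. Fix $x$ and let $F_0=F(D\varphi(x),D^2\varphi(x))$. For $g=(x,R)$ let $\xi_0=(P,0)$. Invariance and monotonicity of $F$ give $F(P,X)=F_0$ and $b(\xi_0)\le F_0$. Each estimate below uses Lemma 5.5 on the ball of radius $K\varepsilon$ around $\xi_0$.

*Upper bound, for every $R$.* If $|\xi_0-\xi_\pi|>4K\varepsilon$ for all $\pi$, then on that ball $f=b\le F_0+\eta$ and $H_j\le0$ for $j\ge1$. Hence

$$\Phi\iota\varphi(g)\le\varphi(x)+\tau(F_0+\eta).\tag{4}$$

Otherwise $|\xi_0-\xi_\pi|\le4K\varepsilon$ for one $\pi$. On the ball we then have $H_j=H_j^\pi$ for $j\ge1$, and $f\le\max(b,F_\pi)$. There are two cases.

- If $\Gamma_\pi\le X+\delta I$, then $F_\pi\le F(p_\pi,X+\delta I)\le F_0+\eta$. So (4) holds again.
- If not, there is a unit vector $n$ with $(X-\Gamma_\pi)n\cdot n<-\delta$. In (3) take $y=\pm c_0\varepsilon n$, with the sign that makes the linear term nonpositive. This gives $E_\pi(g)\le-4\bar F\tau+O(\varepsilon^3)$. Hence $\Phi\iota\varphi(g)\le\varphi(x)-3\bar F\tau+O(\varepsilon^3)$, which implies (4).

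*Lower bound, for one $R$.* Suppose $|D\varphi(x)|\ge\rho$. Choose $R_0$ with $R_0^TD\varphi(x)=|D\varphi(x)|e_1$. Choose $r_k$ within $\sigma\varepsilon$ of $|D\varphi(x)|$, and choose $\Gamma\in\mathcal S$ for the matrix $R_0^TD^2\varphi(x)R_0$. Let $\pi$ be the corresponding probe and put $R=R_0Q_{k\bmod N,\Gamma}^T$. Then

$$|P-p_\pi|\le\sigma\varepsilon,\qquad X-\delta I\le\Gamma_\pi\le X.$$

On the ball, $H_j=H_j^\pi$ for $j\ge1$, and $f\ge F_\pi\ge F_0-\eta$. By (3), $E_\pi(g)\ge-C_0\sigma\varepsilon^2-O(\varepsilon^3)\ge-2\eta\tau$. Therefore

$$\Phi\iota\varphi(g)\ge\varphi(x)+\tau(F_0-3\eta).\tag{5}$$

If $|D\varphi(x)|<\rho$, then $F_0=0$. Choose $R$ so that $P$ lies on a fixed ray different from all probe directions. On the ball, $H_j=0$ for $j\ge1$, and $f=b=O(\varepsilon)$. So (5) holds here too.

By (4) and (5), $\|\Pi\Phi\iota\varphi-\varphi-\tau F(D\varphi,D^2\varphi)\|\le3\eta\tau$. Lemma 5.4 replaces $\Phi$ by a chain at the cost of another $\eta\tau$. ∎

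### 5.4 Convergence

**Theorem 5.8 (Chains solve parabolic equations).** *Let $d\ge2$ and $\alpha\in(1/2,1]$, and let $F$ be admissible. Then the solution operator $S_t$ of (2) is realizable for every $t>0$.*

*Proof.* Let $F_n=\chi_n(|p|)F$, where $\chi_n$ is continuous with values in $[0,1]$, vanishes on $[0,1/n]$ and equals $1$ on $[2/n,\infty)$. Proposition 5.7 for $F_n$, with $M=n$ and $\eta=1/n$, gives $\tau_n\to0$ and networks $\mathcal N_n$.

Let $u_n\to u$ locally uniformly, with $(u_n)$ bounded and uniformly equicontinuous. Put

$$w_n(t,\cdot)=\mathcal N_n^{\lfloor t/\tau_n\rfloor}u_n.$$

The $w_n$ inherit the bound and the spatial modulus of continuity of the $u_n$. For $\varphi\in C_b^\infty$ and large $n$ we have $\|\mathcal N_n\varphi-\varphi\|\le C\tau_n$, with $C$ depending only on $F$ and $\|\varphi\|_{C^3}$. Mollifying $u_n$ and using nonexpansiveness gives, for each $\eta>0$ and large $n$,

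$$\|w_n(t,\cdot)-w_n(t',\cdot)\|\le\eta+C_\eta(|t-t'|+\tau_n).$$

So subsequences converge locally uniformly to bounded uniformly continuous functions $w$ with $w(0,\cdot)=u$.

Let $w-\varphi$ have a local maximum at a point with $t>0$. Monotonicity and consistency give, as in [17],

$$\partial_t\varphi\le F(D\varphi,D^2\varphi)\ \text{ if }D\varphi\ne0,\qquad\partial_t\varphi\le0\ \text{ if }D\varphi=0\text{ and }D^2\varphi=0.\tag{6}$$

An argument of Barles and Georgelin [18] covers the remaining test functions. Assume the maximum is strict. Let $(t,x,y)$ be a nearby maximum of $w(t,x)-\varphi(t,y)-\lambda|x-y|^4$, and let $\lambda\to\infty$.

- If $x\ne y$, then $D\varphi(t,y)\ne0$. Applying (6) to a translate of $\varphi$ gives $\partial_t\varphi\le F(D\varphi,D^2\varphi)$ at $(t,y)$.
- If $x=y$, then (6) gives $\partial_t\varphi(t,y)\le0$. Maximality in $y$ gives $D\varphi(t,y)=0$ and $D^2\varphi(t,y)\ge0$, so $F^*(D\varphi,D^2\varphi)\ge0$ there.

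In the limit, $\partial_t\varphi\le F^*(D\varphi,D^2\varphi)$ at the original point. The supersolution property is symmetric. By comparison $w(t,\cdot)=S_tu$, and the whole sequence converges.

For a fixed datum $u$ the convergence is uniform in $x$. Otherwise, apply the above to a convergent subsequence of the translates $u_n=u(\cdot+x_n)$, where the $x_n$ are points of discrepancy. By stability of viscosity solutions, $S_tu_n(0)$ and $w_n(t,0)$ then have the same limit, a contradiction.

It remains to remove the intermediate operators $\iota\Pi$ from the powers of $\mathcal N_n$. The time-one dilation for the metric $a|v|^2+a^{-1}|\Omega|^2$ tends to $\iota\Pi$ as $a\to\infty$. This convergence is uniform over functions with a given bound and a given Lipschitz constant in $x$, and chains preserve both. So there is one network within $1/n$ of $\mathcal N_n^{\lfloor t/\tau_n\rfloor}$ on all $n$-Lipschitz inputs bounded by $n$. Lipschitz functions are dense in $BUC$, so nonexpansiveness finishes the proof. ∎

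**Remark 5.9 (Examples and the case $\mathbb M_2$).** The theorem covers the heat equation, mean curvature flow, the affine-invariant planar flow of [2], normalized $p$-Laplacians and Pucci's equations. For $d=2$ the proof uses only the diagonal metrics of [1] with $w_M=w_L$. Their squared distance is $w_M|x|^2+w_A\theta^2$ for $|\theta|\le\pi$, so the kernels need no approximation.

## 6 What One Channel Cannot Do

Every layer obeys a local comparison principle. A deep chain need not inherit it directly, because intermediate layers may move data far away and back. We show that it does inherit the principle if it nearly preserves one peak and one pit.

**Theorem 6.1 (Non-enhancement of local extrema).** *Let $u,v$ be bounded Lipschitz functions, and let $u-v$ have a strict local maximum at $0$. There are $L,\delta>0$ with the following property, where $c(x)=L\min(1,|x|)$. Every network with $\mathcal Nc(0)\le\delta$ and $\mathcal N(-c)(0)\ge-\delta$ satisfies*

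$$\mathcal Nu(0)-\mathcal Nv(0)\le u(0)-v(0).$$

*Proof.* We may assume $u(0)=v(0)$. Choose $r\in(0,1)$ and $\kappa>0$ such that $u\le v$ for $|x|\le2r$, and $u-v\le-\kappa$ for $|x|=r$. Choose $L$ so that $u$ and $v$ belong to the $G$-invariant class

$$\mathcal K=\{w:\ |w(x)-w(y)|\le c(x-y)\text{ for all }x,y\}.$$

This class contains $c_y:=c(\cdot-y)$. Choose $\delta$ with $20\delta\le\kappa$ and $11\delta<Lr$.

Write $\mathcal N=\Pi T\iota$. Running the layers one after another in continuous time gives chains $T_s$, $s\in[0,1]$, from the identity to $T$. Put $\lambda_s(w)=T_s\iota w(e)$, so that $T_s\iota w(g)=\lambda_s(w\circ g)$.

*Every $T_s$ is close to a shift.* The remaining layers can neither lower an infimum nor raise a supremum. Hence $\inf T_s\iota c\le\delta$ and $\sup T_s\iota(-c)\ge-\delta$. Since $c$ is radial, the set

$$Y_s=\{y:\lambda_s(c_y)<2\delta\}$$

is nonempty, and there is a $y'$ with $\lambda_s(-c_{y'})>-2\delta$.

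Every $w\in\mathcal K$ satisfies $w(y')-c_{y'}\le w\le w(y)+c_y$. So for $y\in Y_s$,

$$w(y')-2\delta\le\lambda_s(w)\le w(y)+2\delta.\tag{7}$$

Taking $w=c_y$ gives $L|y-y'|\le4\delta$. Thus the convex hull of $Y_s$ lies within $4\delta/L$ of $y'$.

The condition $y\in Y_s$ is open in $s$. A partition of unity therefore yields a continuous path $y(s)\in\operatorname{conv}Y_s$. From (7) and equivariance,

$$|T_s\iota w(g)-w(g\cdot y(s))|\le10\delta\qquad\text{for all }w\in\mathcal K,\ g\in G,\ s\in[0,1].\tag{8}$$

Taking $w=c$ and $g=e$ shows that $|y(0)|$ and $|y(1)|$ are at most $11\delta/L<r$.

*Comparison in a moving domain.* Let $U(s,\cdot)=T_s\iota u$ and $W(s,\cdot)=T_s\iota v$. Consider the bounded, relatively open set

$$\mathcal O=\{(s,g):|g\cdot y(s)|<r\}.$$

On its lateral boundary, (8) gives $U-W\le-\kappa+20\delta\le0$. At $s=0$ the points of its closure satisfy $|x|\le2r$, so $U\le W$ there too.

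Lemma 3.1(a), applied layer by layer, and continuity give $U\le W$ on $\overline{\mathcal O}$. Since $|y(1)|<r$, this set contains $(1,(0,R))$ for every $R$. Maximizing over $R$ gives $\mathcal Nu(0)\le\mathcal Nv(0)$. ∎

*Proof of Theorem 4.4.* The implication 3 ⇒ 1 is Theorem 5.8.

1 ⇒ 2. Translate $x$ to $0$ and first let the maximum be strict. Regularity and nonexpansiveness give $S_t(\pm c)(0)\to0$ as $t\to0$. So for small $t$, Theorem 6.1 applies to all sufficiently accurate networks for $S_t$. Hence

$$S_t\varphi(0)-S_t\psi(0)\le\varphi(0)-\psi(0),$$

and therefore $\mathcal A\varphi(0)\le\mathcal A\psi(0)$. For a general maximum, replace $\psi$ by $\psi+\eta(1-e^{-|x|^2})$ and use the continuity of $\mathcal A$.

2 ⇒ 3. We follow [2]. The same perturbation shows that $\mathcal A\varphi(x)\le\mathcal A\psi(x)$ whenever $D\varphi(x)=D\psi(x)$ and $D^2\varphi(x)\le D^2\psi(x)$. With equivariance this gives $\mathcal A\varphi=F(D\varphi,D^2\varphi)$, where $F$ is monotone and invariant and $F(0,0)=0$. Evaluating $\mathcal A$ on quadratic polynomials times a fixed cutoff shows that $F$ is continuous.

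Monotonicity and $S_h\varphi=\varphi+h\mathcal A\varphi+o(h)$ give the viscosity inequalities for $S_tu$ against test functions $\varphi(x)+\zeta(t)$, and these suffice. Uniqueness identifies $(S_t)$ with the solution semigroup of (2). ∎

**Corollary 6.2 (Fractional diffusion).** *Let $t>0$ and $0<a\le1$. Then $e^{-t(-\Delta)^a}$ is realizable if and only if $a=1$.*

*Proof.* The case $a=1$ follows from Theorem 5.8. Let $a<1$. Spatial scalings are automorphisms of $G$ and conjugate networks to networks. So realizability at one time would imply it at all times. But condition 2 fails for $\psi=0$ and a function $\varphi$ that has a local maximum at $0$ and is large enough on a distant ball. ∎

## 7 Diffusion as Dilation & Erosion

Inside a PDE-G-CNN, feature maps depend on orientation, so that axis is not free for probing. Linear diffusion can still be obtained, by a different mechanism.

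**Theorem 7.1 (Replacing a diffusion sub-layer).** *Let $\mathcal L=\sum_{j=1}^kV_j^2$ with $V_j\in\mathfrak g$. Suppose that all $V_j$ are translations, or that each layer may choose its exponent from a given nondegenerate subinterval of $(1/2,1]$. Then for every $t>0$ there are chains $T_n$ with $\|T_nU-e^{t\mathcal L}U\|\to0$ for all $U\in BUC(G)$.*

Since $G$ is unimodular, the Laplace–Beltrami operator of every left-invariant metric is such a sum of squares.

*Proof.* Let $V$ be one of the $V_j$, and let $h$ be even and continuous with $h(0)=0$. Then $h(\langle\xi,V\rangle)$ is attainable. In the first case this is Proposition 5.3. In the second, Lemmas 5.2 and 5.4 hold unchanged, and by Müntz's theorem the available powers $|z|^{2\alpha}$ span a dense set of such $h$.

*One dimension.* For $a>0$ put $h(z)=\frac a2\operatorname{dist}(z,\mathbb Z)$. Let $Z=e^{-h}e^{h}$ be the composition of the time-one flows on $\mathbb R$. Put

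$$f_a(X)=\operatorname{sign}(X)\,(a-1/|X|)_+,\qquad f_a(0)=0.$$

We claim that every quadratic polynomial $\psi$ with $\psi''=X$ satisfies

$$|Z^n\psi-\psi-\tfrac n4f_a(X)|\le a.\tag{9}$$

For $X=0$ this is clear. Let $X>0$ and $w=1/X$. On convex data, Hopf's formula [19] says that $e^{\pm h}$ replaces the Legendre transform $u^*$ by the convex envelope of $u^*\mp h$.

Let $\ell$ be the piecewise linear interpolant of $\psi^*$ on $\mathbb Z$. Its slope jumps by $w$ at the integers. Also $0\le\ell-\psi^*\le w/8$, with the upper value attained at the half-integers. The slope of $h$ jumps by $a$ at the integers and by $-a$ at the half-integers.

- If $w\le a$, the convex envelope of $\ell-h$ interpolates $\psi^*+w/8-a/4$ on the half-integers. Adding $h$ and convexifying again gives $\ell-(a-w)/4$. So $Z\ell^*=\ell^*+(a-w)/4$.
- If $w>a$, put $\tilde\ell=\psi^*+(a/w)(\ell-\psi^*)$. Both $\tilde\ell$ and $\tilde\ell-h$ are convex, so $Z$ fixes $\tilde\ell^*$.

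In each case the function found is within $a/8$ of $\psi$. This gives (9) with error $a/4$.

For $X<0$, evenness of $h$ gives $Z^n\psi=-e^hZ^{n-1}e^{-h}(-\psi)$. Each $e^{\pm h}$ moves a function by at most $a/4$, and (9) follows.

*On the group.* Let $Z_\varepsilon$ be composed in the same way from the time-$\varepsilon$ flows of $\pm\varepsilon h(\langle\xi,V\rangle/\varepsilon)$. On each curve $s\mapsto g\exp sV$ it acts as $Z$, with lengths scaled by $\varepsilon$ and values by $\varepsilon^2$. The domain of dependence of $Z_\varepsilon^n$ is $|s|\le an\varepsilon$. Taylor's formula and (9) give, for $\varphi\in C_b^3(G)$,

$$Z_\varepsilon^n\varphi=\varphi+\tfrac14n\varepsilon^2f_a(V^2\varphi)+O(\varepsilon^2+n^3\varepsilon^3).$$

With $\varepsilon=\tau^{3/5}$ and $n=\lfloor4\tau/\varepsilon^2\rfloor$, this equals $\varphi+\tau f_a(V^2\varphi)+O(\tau^{6/5})$. By Lemma 5.4 a chain has the same expansion, uniformly on any $C^3$-bounded family.

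*Superposition.* We have

$$X=\int_0^\infty2a^{-3}f_a(X)\,da,$$

and finite Riemann sums approximate this integral uniformly for bounded $X$.

Fix $\eta>0$ and a family of functions bounded in every $C^k$. When we compose finitely many of the steps above, their increments add up to within $o(\tau)$. To see this, replace each increment by a smooth uniform approximation before applying the next step, and use nonexpansiveness. So for small $\tau$ there is a chain $T$ with $\|T\varphi-\varphi-\tau\mathcal L\varphi\|\le\eta\tau$ on the family.

Finally, $e^{s\mathcal L}\varphi(g)=\mathbb E\,\varphi(g\,b_s)$ for a diffusion $b_s$ whose translation part has all moments. Since $\mathrm{Ad}$ grows linearly, $e^{s\mathcal L}\varphi$ stays bounded in every $C^k$ for $s\le t$. Telescoping along this solution gives an error $O(\eta t)$. Mollification of $U$ and nonexpansiveness finish the proof. ∎

## 8 Conclusion

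For $d\ge2$ and a fixed $\alpha\in(1/2,1]$, one channel of convection, dilation and erosion on $SE(d)$ approximates a regular scale space exactly when that scale space solves a parabolic PDE. Gaussian smoothing and curvature flows of images therefore need no layers of their own. Fractional diffusion cannot be obtained this way. Both lifting and soft pooling are necessary for the result.

We give no depth estimates, and our constructions are very deep, so they do not by themselves explain the performance of small trained networks. We have not treated the quotients $\mathbb M_d$ for $d\ge3$, or classified realizable operators outside regular scale spaces.

## Appendix A

### A.1 Proof of Lemma 5.2

Call a family of functions *smooth* if it is bounded in every $C^k$.

*Smooth families suffice.* Choose $\kappa_i\in C_c^\infty(G)$ with $\kappa_i(e)=0$ and $A_j\kappa_i(e)=\delta_{ij}$. Choose a smooth $\omega\ge0$ that is constant outside a compact set and vanishes only at $e$, with a nondegenerate minimum there. For $\varphi\in\mathcal B_M$ and $\xi=\nabla\varphi(e)$, the function $\varphi-\varphi(e)$ lies between the two functions

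$$\sum_i\xi_i\kappa_i\pm C_M\omega.$$

These form a smooth family and have value $0$ and gradient $\xi$ at $e$. By monotonicity and equivariance, it is enough to check Definition 5.1 on smooth families.

*Tracking.* Let $H\in\mathcal H$. Consider a family of paths $\psi_t\in\mathcal B_M$, $0\le t\le s$, with $\partial_t^2\psi_t$ uniformly bounded and

$$\|\partial_t\psi_t-H(\nabla\psi_t)\|\le\epsilon.$$

Apply the chain of Definition 5.1 with $\eta=\epsilon/2$ a total of $n$ times, with $h=s/n$ and $n$ large. By nonexpansiveness the errors add. So one chain maps every $\psi_0$ to within $2\epsilon s$ of $\psi_s$.

*Generators and sums.* Closure under scalar multiples and limits is immediate. Convection attains the linear functions. In a dilation or erosion of $\varphi\in\mathcal B_M$ for time $h$, the optimizer lies at distance $O(h)$. Taylor's formula and Legendre duality then give $\varphi\pm h|\nabla\varphi|_{\mathcal G}^q+O(h^2)$. Degenerate quadratic forms are limits of definite ones.

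For $H,J\in\mathcal H$, take smooth approximations $\tilde H,\tilde J$. Track $\varphi+t\tilde H(\nabla\varphi)$ with $H$ for time $h$. Then track $\varphi+h\tilde H(\nabla\varphi)+t\tilde J(\nabla\varphi)$ with $J$ for time $h$. This shows $H+J\in\mathcal H$.

*Brackets.* Let $H,J\in\mathcal H$ be $C^1$, and let $\varphi$ range over a smooth family. All approximations below are smooth and are taken in $C^1$ on a ball containing the gradients of the family.

Let $\tilde H,\tilde J$ be within $\eta$ of $H,J$, and put

$$c_{HJ}=\sum_{i,j}\partial_i\tilde H(\nabla\varphi)\,\partial_j\tilde J(\nabla\varphi)\,A_iA_j\varphi.$$

Define $c_{HH},c_{JH},c_{JJ}$ likewise. For small $s$, let $H_s,J_s$ be within $s^2$ of $H,J$. Put $\varphi_H=H_s(\nabla\varphi)$ and $\varphi_J=J_s(\nabla\varphi)$. Their gradients are bounded independently of $s$.

Let $(a,b)$ run around the square $(0,0)\to(s,0)\to(s,s)\to(0,s)\to(0,0)$, and put

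$$\psi=\varphi+a\varphi_H+b\varphi_J+\tfrac12a^2c_{HH}+\tfrac12b^2c_{JJ}+z.$$

On the four sides, $z$ is respectively

$$0,\qquad sb\,c_{JH},\qquad s^2c_{JH}-s(s-a)c_{HJ},\qquad s^2(c_{JH}-c_{HJ}).$$

This path is continuous, and for fixed $s$ it stays in a smooth family. First order expansion gives

$$H(\nabla\psi)=\varphi_H+a\,c_{HH}+b\,c_{HJ}+O(\eta s)+o(s),$$

$$J(\nabla\psi)=\varphi_J+a\,c_{JH}+b\,c_{JJ}+O(\eta s)+o(s).$$

The constants in $O(\eta s)$ do not depend on $\eta$. Up to these errors, $\partial_a\psi=H(\nabla\psi)$ on the first and third sides, and $\partial_b\psi=J(\nabla\psi)$ on the other two.

Track the four sides with $H$, $J$, $-H$ and $-J$. The resulting chain maps $\varphi$ to

$$\varphi+s^2(c_{JH}-c_{HJ})+O(\eta s^2)+o(s^2).$$

Since $A_iA_j-A_jA_i=[A_i,A_j]$, we have $c_{JH}-c_{HJ}=\{J,H\}(\nabla\varphi)+O(\eta)$. Exchanging $H$ and $J$ gives the other sign. ∎

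### A.2 Proof of Proposition 5.3

For $\Omega\in\mathfrak{so}(d)$ and $f=f(p)$, write $m_\Omega=\langle m,\Omega\rangle$ and

$$L_\Omega f=\{m_\Omega,f\}=p\cdot\Omega\,Df.$$

Functions of $p$ commute with each other, and functions of $|p|$ commute with everything. By Lemma 5.2, $\mathcal H$ contains the $C^1$ functions

$$H_\lambda=(|p|^2+\lambda m_\Omega^2)^\alpha,\qquad\lambda>0.$$

**Step 1: functions of $p$.** For $n\ge1$, let $\mathcal P_n$ consist of the functions

$$|p|^{1+(n-1)(q-1)}\,Y(p/|p|),$$

where $Y$ is a homogeneous polynomial of degree $n$. These functions are $C^1$, and $L_\Omega$ preserves $\mathcal P_n$. We show by induction that $\mathcal P_n\subset\mathcal H$. For $n=1$ they are linear.

Let $f\in\mathcal P_n\subset\mathcal H$ and $\ell\in\mathcal P_1$. The bracket $\{H_\lambda,f\}=\partial_{m_\Omega}H_\lambda\cdot L_\Omega f$ depends only on $(p,m_\Omega)$. It is $C^1$ away from the origin of these variables and homogeneous of degree at least $q>1$, so it is $C^1$ everywhere. Hence $\mathcal H$ contains

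$$\frac{\{\{H_\lambda,f\},\ell\}}{q\lambda}=(|p|^2+\lambda m_\Omega^2)^{\alpha-2}\big(|p|^2+(q-1)\lambda m_\Omega^2\big)\,L_\Omega f\,L_\Omega\ell.$$

This is bounded in absolute value by $|p|^{q-2}|L_\Omega f\,L_\Omega\ell|$, which is $O(|p|^q)$ near $p=0$. So the limit $\lambda\to0$ is locally uniform, and

$$|p|^{q-2}L_\Omega f\,L_\Omega\ell\in\mathcal H\cap\mathcal P_{n+1}.$$

These functions span $\mathcal P_{n+1}$. To see this, let $\Omega$ generate the rotations of a plane with complex coordinate $z$. Then $L_\Omega$ multiplies $z^a\bar z^b$ by a nonzero constant whenever $a\ne b$. Every monomial in $z,\bar z$ of degree $n+1\ge2$ is $z$ or $\bar z$ times such a monomial of degree $n$. So we obtain every angular part $Y(p)=(v\cdot p)^{n+1}$, and these span the homogeneous polynomials of degree $n+1$.

The sum of the $\mathcal P_n$ consists of $|p|^{2-q}$ times the polynomials without constant term in the variable $|p|^{q-2}p$. By the Weierstrass theorem, $\mathcal H$ contains $\mathcal D:=C_c^\infty(\mathbb R^d\setminus0)$.

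**Step 2: dependence on $m$.** Let $\mathcal E_k$ be the space of homogeneous polynomials of degree $k$ in $m$ with coefficients in $\mathcal D$. Put

$$\mathcal I_k=\{E\in\mathcal E_k:\ c(|p|)E\in\mathcal H\text{ for all }c\in C^\infty(0,\infty)\}.$$

Then $\mathcal I_0=\mathcal D$ and $\{\mathcal I_k,\mathcal D\}\subset\mathcal I_{k-1}$. For $E\in\mathcal I_k$ we have, locally uniformly,

$$\frac{\{H_\lambda,cE\}}{\alpha\lambda}\longrightarrow|p|^{q-2}c\,\{m_\Omega^2,E\}\qquad(\lambda\to0).$$

By polarization, $\{\Theta,\mathcal I_k\}\subset\mathcal I_{k+1}$ for every quadratic form $\Theta(m)$.

Fix $p_0\ne0$. Choose $\ell\in\mathcal D$ with $\ell(p_0)=0$ and $D\ell(p_0)$ not parallel to $p_0$. At $p=p_0$, the operator $\{\cdot,\ell\}$ is the derivative $\partial_\mu$ in $m$ along the nonzero covector $\mu:\Omega\mapsto L_\Omega\ell(p_0)$.

For quadratic forms $\Theta_j(m)$, the function

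$$E=\{\Theta_1,\{\Theta_2,\dots\{\Theta_n,\ell^n\}\dots\}\}$$

lies in $\mathcal I_n$. At $p_0$ only those terms survive in which every factor $\ell$ has been differentiated. So $E(p_0,\cdot)=n!\prod_j\partial_\mu\Theta_j$. Each $\partial_\mu\Theta_j$ is an arbitrary linear form. Thus the values at $p_0$ of elements of $\mathcal I_n$ exhaust the forms of degree $n$.

For $E\in\mathcal I_{k+2}$ and $f_1,f_2\in\mathcal D$, put $\mathsf B(f_1,f_2)=\{\{E,f_1\},f_2\}\in\mathcal I_k$. This expression is symmetric and is a derivation in each argument. Hence for all $f\in\mathcal D$,

$$2f\,\mathsf B(\ell,\ell)=2\,\mathsf B(f\ell,\ell)-\mathsf B(\ell^2,f)\in\mathcal H.$$

At $p_0$ we have $\mathsf B(\ell,\ell)=\partial_\mu^2E$, which is an arbitrary form of degree $k$. So finitely many of the functions $\mathsf B(\ell,\ell)$ give a basis of these forms at $p_0$, and hence at all nearby $p$.

It follows that $\mathcal H$ contains every element of $\mathcal E_k$ supported near $p_0$. A partition of unity gives $\mathcal E_k\subset\mathcal H$. Finally, $\bigoplus_k\mathcal E_k$ is locally uniformly dense in the continuous functions that vanish at $p=0$. ∎
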